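# Calibration tests from the scalar central limit theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration test needs the distribution of its statistic when the predictions are calibrated. Widmann, Lindsten, and Zachariah obtained the asymptotic distributions of their kernel calibration statistics by invoking the theory of U-statistics. We prove these limits directly, under the same assumptions, using only limit theorems for real random variables. The weighted chi-square law comes from computing one expectation in two ways, and for bounded kernels nothing has to be truncated. One coupling then handles every number of blocks at once. We also correct a variance that is stated without a factor 2, and we refute and repair a claim about kernels on mixture models.

## 1 Introduction

A probabilistic model assigns to a feature $X$ a distribution $P_X$ for an unknown target $Y$. Calibration asks that this distribution can be taken at face value.

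**Definition 1.** The model is *calibrated* if $\mathbb P(Y\mid P_X)=P_X$ almost surely.

Kernel measures of miscalibration were developed for classifiers by Kumar et al. (2018) and Widmann et al. (2019). Widmann et al. (2021), henceforth WLZ, extended them to arbitrary targets, building on the two-sample tests of Gretton et al. (2007) and Zaremba et al. (2013).

WLZ do not label any statement as their main theorem. We take it to be the result that yields their tests: the asymptotic distributions announced in their Section 3.3 and stated fully in their Corollaries B.2–B.5. This is Theorem 1 below. Their derivation cites the variance formula for U-statistics and the non-degenerate and degenerate limit theorems. We use none of these results, and none of the lemmas of WLZ.

The simplification has two sources. First, independent Gaussian multipliers turn the quadratic statistic into a sum of i.i.d. real variables. This replaces the multivariate or Hilbert space central limit theorem. Second, a single block has exactly the variance of its limit, so the two can be coupled in $L^2$. This replaces the central limit theorem for triangular arrays.

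Two statements of WLZ cannot be proved as printed. The limiting null variance in their Corollary B.5 must be doubled, and the Hilbertian part of their Theorem D.1 is false. Their only two numbered theorems, D.1 and G.1, are appendix results that the limit theory does not use. We treat them in Appendices B and C.

## 2 Calibration error: The framework

Let $\mathcal P$ and $\mathcal Y$ be the spaces of predictions and targets. Given $P_X$, draw an artificial target $Z_X\sim P_X$. Calibration means precisely that $(P_X,Y)$ and $(P_X,Z_X)$ have the same law, so WLZ compare these two laws.

**Definition 2.** For a class $\mathcal F$ of real functions on $\mathcal P\times\mathcal Y$, the *calibration error* is
$$\mathrm{CE}_{\mathcal F}=\sup_{f\in\mathcal F}\big|\mathbb E f(P_X,Y)-\mathbb E f(P_X,Z_X)\big|.$$

We write $W=(P_X,Y)$ and $\widetilde W=(P_X,Z_X)$. The law of $W$ is $\mu$, and $W',W_1,W_2,\dots$ are independent copies of $W$.

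## 3 Kernel calibration error

Let $k$ be a measurable positive semidefinite kernel on $\mathcal P\times\mathcal Y$, with reproducing kernel Hilbert space $\mathcal H$. Like WLZ, we assume throughout that
$$\mathbb E\,k(W,W)^{1/2}<\infty,\qquad \mathbb E\,k(\widetilde W,\widetilde W)^{1/2}<\infty.\tag{1}$$

**Definition 3.** The *squared kernel calibration error* is $\theta=\mathrm{SKCE}_k=\mathrm{CE}_{\mathcal F}^2$, where $\mathcal F$ is the unit ball of $\mathcal H$.

### 3.1 Choice of kernel

We do not require $k$ to be bounded, continuous, or characteristic, nor $\mathcal H$ to be separable. Positive semidefiniteness is essential. It can fail for the mixture Wasserstein construction of WLZ, and Appendix B gives a valid replacement.

### 3.2 Estimation

For $w=(p,y)$, let $\nu_w$ be the signed measure $\delta_w-\delta_p\otimes p$. Put
$$h(w,w')=\iint k\,d\nu_w\,d\nu_{w'}.$$
Expanding the integral gives the four-term function $h$ of WLZ.

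**Lemma 1.** *We have $\theta=\mathbb E h(W,W')$. The plug-in estimator of $\theta$ is $n^{-2}\sum_{i,j=1}^n h(W_i,W_j)$, and its bias is non-negative.*

Split $n$ observations into $s=\lfloor n/B\rfloor\ge1$ blocks of size $B\ge2$, discarding any remainder. The block estimator, denoted $\widehat{\mathrm{SKCE}}_{k,B}$ by WLZ, is
$$U_{s,B}=\frac1s\sum_{b=1}^s\binom B2^{-1}\sum_{(b-1)B<i<j\le bB}h(W_i,W_j).$$

**Lemma 2.** *The block estimator is unbiased. If $\operatorname{Var}h(W,W')<\infty$, its variance is $\sigma_B^2/s$, where*
$$\sigma_B^2=\binom B2^{-1}\big(2(B-2)\zeta_1+\operatorname{Var}h(W,W')\big),\qquad \zeta_1=\operatorname{Var}\mathbb E[h(W,W')\mid W].$$
*For a calibrated model, $\theta=\zeta_1=0$.*

### 3.3 Calibration tests

**Theorem 1.** *Assume $\operatorname{Var}h(W,W')<\infty$.*

*(i) If $B$ is fixed and $s\to\infty$, then*
$$\sqrt s\,(U_{s,B}-\theta)\xrightarrow{d}\mathcal N(0,\sigma_B^2).$$

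*(ii) If $B\to\infty$ and $s\ge1$ varies arbitrarily, then*
$$\sqrt{sB}\,(U_{s,B}-\theta)\xrightarrow{d}\mathcal N(0,4\zeta_1).$$

*Suppose in addition that the model is calibrated. Let $(\lambda_r)$ be the non-zero eigenvalues, with multiplicity, of the operator $Kf(w)=\mathbb E[h(w,W)f(W)]$ on $L^2(\mu)$.*

*(iii) If $B\to\infty$ and $s$ is fixed, then, with independent $Z_r\sim\chi_s^2$,*
$$B\,U_{s,B}\xrightarrow{d}\frac1s\sum_r\lambda_r(Z_r-s).$$

*(iv) If $B\to\infty$ and $s\to\infty$, at any relative rate, then*
$$\sqrt s\,B\,U_{s,B}\xrightarrow{d}\mathcal N\Big(0,\,2\sum_r\lambda_r^2\Big).$$

The case $s=1$ covers an individual block and the quadratic-time estimator with $B=n$. In (iv), WLZ state the variance as $\sum_r\lambda_r^2$. The missing factor is $\operatorname{Var}\chi_1^2=2$.

The proofs are in Appendix A. The main step concerns $\sum_r\lambda_rS_r^2$, where $S_r$ is the normalized sum of the $r$th eigenfunction over a block. We introduce independent standard normal variables $G_r$ and consider
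$$L=\sum_r\sqrt{\lambda_r}\,G_rS_r.$$
Given the data, $L$ is exactly normal with variance $\sum_r\lambda_rS_r^2$. Given the $G_r$, it is asymptotically normal with variance $\sum_r\lambda_rG_r^2$. Comparing the two descriptions shows that the first variance converges in law to the second.

## 4 Alternative approaches

The weighted chi-square limit for degenerate U-statistics is due to Gregory (1977) and Serfling (1980, Section 5.5.2). Serfling's is the simplest earlier proof we know in this generality. It truncates the eigenfunction expansion, applies the multivariate central limit theorem, and then removes the truncation. Fernández and Rivera (2022) simplify the analysis of kernel tests by working with random linear functionals. Their argument also passes through finite-dimensional projections, and it needs a tightness condition and summable eigenvalues. With summable eigenvalues one can instead cite the Hilbert space central limit theorem, which contains that work.

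Lemma A.1 below settles the summable case, which includes every kernel in the experiments of WLZ, without projections or a tightness argument. For non-summable eigenvalues we keep one inequality from Serfling's approximation argument. For a single block in that case, the gain is in prerequisites rather than length.

For (iv), WLZ and Zaremba et al. (2013) appeal to the central limit theorem for i.i.d. variables. The law of a block changes with $B$, so more is needed. The usual remedy is to prove uniform integrability and apply the Lindeberg–Feller theorem. Miglioli and Awan (2025) obtain rates for more general designs, under higher moments and growth restrictions. In our proof, (iii) and (iv) follow from the same estimate.

The individual devices are classical. Gaussian linearization of a square is the Hubbard–Stratonovich transformation, and also appears in Schoenberg (1938). We have not seen it used to prove this theorem. The orthogonal decomposition goes back to Hoeffding (1948). The quantile coupling and its behaviour under sums come from Mallows (1972) and Bickel and Freedman (1981, Section 8).

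## 5 Conclusion

The limits in Theorem 1 reduce to the scalar central limit theorem through orthogonality, Gaussian linearization, and a coupling. The argument needs no extra moments and no relation between the size and the number of blocks. It uses the positivity of the kernel and gives no rate of convergence.

## A Theory

### A.1 General setting

Besides elementary integration and Hilbert space theory, we use Slutsky's lemma, the law of large numbers and the central limit theorem for i.i.d. real variables, and three standard facts.

- **Spectral theorem.** A symmetric $h\in L^2(\mu\otimes\mu)$ equals $\sum_r\lambda_r\,\phi_r\otimes\phi_r$ in $L^2(\mu\otimes\mu)$. Here the $\lambda_r$ are the non-zero eigenvalues of its integral operator, the $\phi_r$ are orthonormal eigenfunctions, and $\sum_r\lambda_r^2<\infty$.
- **Laplace transforms.** If $V_n,V\ge0$ are finite random variables and $\mathbb E e^{-tV_n}\to\mathbb E e^{-tV}$ for all $t\ge0$, then $V_n\xrightarrow{d}V$.
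- **Convergence in law on $\mathbb R$.** It is equivalent to convergence of the expectations of all bounded Lipschitz functions. It implies almost everywhere convergence of the quantile functions on $(0,1)$.

### A.2 Kernel calibration error

**Proof of Lemma 1.** Every $f\in\mathcal H$ satisfies $|f(w)|\le\|f\|\,k(w,w)^{1/2}$. By (1) and the Riesz representation theorem, there are $m\in\mathcal H$ and, for $\mu$-almost every $w$, a vector $\xi(w)\in\mathcal H$ such that
$$\langle f,m\rangle=\mathbb Ef(W)-\mathbb Ef(\widetilde W),\qquad \langle f,\xi(w)\rangle=\int f\,d\nu_w\qquad(f\in\mathcal H).$$
The same bound gives $\mathbb E\|\xi(W)\|<\infty$. These definitions and the reproducing property yield
$$\theta=\|m\|^2,\qquad \mathbb E\langle f,\xi(W)\rangle=\langle f,m\rangle,\qquad h(w,w')=\langle\xi(w),\xi(w')\rangle.\tag{A.1}$$
Hence $h(W,W')$ is integrable with mean $\theta$. The plug-in estimator is
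$$\sup_{\|f\|\le1}\Big(\frac1n\sum_i\int f\,d\nu_{W_i}\Big)^2=\Big\|\frac1n\sum_i\xi(W_i)\Big\|^2=\frac1{n^2}\sum_{i,j}h(W_i,W_j).$$
Its mean is $\theta+n^{-1}\mathbb E\|\xi(W)-m\|^2\in[\theta,\infty]$. ∎

**Proof of Lemma 2.** Each summand of $U_{s,B}$ has mean $\theta$. For the variance, put
$$g(w)=\langle\xi(w)-m,m\rangle,\qquad h_0(w,w')=\langle\xi(w)-m,\xi(w')-m\rangle.$$
Then $h(w,w')=\theta+g(w)+g(w')+h_0(w,w')$, so
$$U_{s,B}-\theta=\frac2{sB}\sum_{i=1}^{sB}g(W_i)+\frac1{s\binom B2}\sum_{\substack{i<j\\ \text{in the same block}}}h_0(W_i,W_j).\tag{A.2}$$
By (A.1), $g(w)=\mathbb Eh(w,W)-\theta$, so $g$ is centred and $\mathbb Eg^2=\zeta_1<\infty$. Also, $h_0$ has mean zero in each argument separately.

Any two distinct terms in (A.2) are orthogonal: integrate first over an observation that occurs in only one of them. Likewise $\mathbb Eh_0^2=\operatorname{Var}h-2\zeta_1$. Therefore
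$$s\operatorname{Var}U_{s,B}=\frac{4\zeta_1}B+\binom B2^{-1}(\operatorname{Var}h-2\zeta_1)=\sigma_B^2.$$
For a calibrated model $m=0$, so $\theta=0$ and $g=0$. ∎

### A.3 Calibration tests

Let $G=(G_r)$ be independent standard normal variables, independent of the data.

**Lemma A.1.** *Let $(\phi_r)$ be centred and orthonormal in $L^2(\mu)$, and put $S_r=B^{-1/2}\sum_{i=1}^B\phi_r(W_i)$. If $a_r\ge0$ and $\sum_ra_r<\infty$, then*
$$V_B:=\sum_ra_rS_r^2\ \xrightarrow{d}\ V:=\sum_ra_rG_r^2\qquad(B\to\infty).$$

**Proof.** Both series have mean $\sum_ra_r$ and are therefore finite almost surely. Given the data, the series $L_B=\sum_r\sqrt{a_r}\,G_rS_r$ of independent normal terms converges almost surely and has law $\mathcal N(0,V_B)$.

Given $G$, the series $f_G=\sum_r\sqrt{a_r}\,G_r\phi_r$ converges in $L^2(\mu)$ to a centred function of variance $V$, and $L_B=B^{-1/2}\sum_if_G(W_i)$ almost surely. The scalar central limit theorem and bounded convergence now give, for every real $t$,
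$$\mathbb E\,e^{-t^2V_B/2}=\mathbb E\,e^{\mathrm itL_B}=\mathbb E\,\mathbb E\big[e^{\mathrm itL_B}\mid G\big]\longrightarrow\mathbb E\,e^{-t^2V/2}.$$
Thus the Laplace transforms converge. ∎

**Proof of Theorem 1.** Part (i) is the central limit theorem for the i.i.d. blocks.

For (ii), multiply (A.2) by $\sqrt{sB}$. The first term converges to $\mathcal N(0,4\zeta_1)$. The second has second moment $2\,\mathbb Eh_0^2/(B-1)\to0$.

Now let the model be calibrated, and write $h=\sum_r\lambda_r\phi_r\otimes\phi_r$. Since $m=0$, we have $K1=0$, so every $\phi_r$ is centred. For bounded measurable $f$, let $u_f\in\mathcal H$ represent the functional $v\mapsto\mathbb E[f(W)\langle v,\xi(W)\rangle]$. Then $\langle f,Kf\rangle_{L^2(\mu)}=\|u_f\|^2\ge0$. Bounded functions are dense in $L^2(\mu)$, so every $\lambda_r$ is positive.

*One block.* For $a\in\ell^2$, define
$$T_B(a)=\sum_ra_r\,\frac{\sum_{1\le i\ne j\le B}\phi_r(W_i)\phi_r(W_j)}{\sqrt{B(B-1)}},\qquad T(a)=\sum_ra_r(G_r^2-1).$$
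In each series, the variables multiplying the $a_r$ are centred and orthogonal, with second moment 2. Hence both series converge in $L^2$, and
$$\|T_B(a)\|_{L^2}=\|T(a)\|_{L^2}=\sqrt2\,\|a\|_{\ell^2}.\tag{A.3}$$
Moreover, $T_B(\lambda)=\sqrt{B(B-1)}\,U_{1,B}$. If $a$ is non-negative and summable, Lemma A.1 and the law of large numbers give
$$\sqrt{\tfrac{B-1}B}\;T_B(a)=V_B-\frac1B\sum_{i=1}^B\sum_ra_r\phi_r(W_i)^2\ \xrightarrow{d}\ V-\sum_ra_r=T(a).$$
When $\lambda$ is summable, this already proves $T_B(\lambda)\xrightarrow{d}T(\lambda)$. In general, for every such $a$ and every bounded 1-Lipschitz function $F$, (A.3) gives
$$\limsup_{B\to\infty}\big|\mathbb EF(T_B(\lambda))-\mathbb EF(T(\lambda))\big|\le2\sqrt2\,\|\lambda-a\|_{\ell^2}.$$
The right side can be made arbitrarily small, so the same conclusion holds.

*Any number of blocks.* Let $Q_B$ and $Q$ be the quantile functions of $T_B(\lambda)$ and $T(\lambda)$, regarded as random variables on $(0,1)$. Then $Q_B\to Q$ almost surely, and $\mathbb EQ_B^2=\mathbb EQ^2$ by (A.3). Fatou's lemma gives
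$$\limsup_{B\to\infty}\mathbb E(Q_B-Q)^2=4\,\mathbb EQ^2-\liminf_{B\to\infty}\mathbb E(Q_B+Q)^2\le0.$$
Take independent copies $(Q_B^{(b)},Q^{(b)})$ of this pair. Their differences are centred, so
$$\mathbb E\Big(\frac1{\sqrt s}\sum_{b=1}^sQ_B^{(b)}-\frac1{\sqrt s}\sum_{b=1}^sQ^{(b)}\Big)^2=\mathbb E(Q_B-Q)^2\longrightarrow0$$
as $B\to\infty$, uniformly in $s$.

The first normalized sum has the law of $\sqrt{sB(B-1)}\,U_{s,B}$. The second has the law of $s^{-1/2}\sum_r\lambda_r(Z_r-s)$ with independent $Z_r\sim\chi_s^2$. Since $\sqrt{B(B-1)}/B\to1$, this proves (iii).

The summands $Q^{(b)}$ have a fixed law, with mean zero and variance $2\sum_r\lambda_r^2$. The ordinary central limit theorem therefore proves (iv). ∎

*Remark A.1.* The eigenvalues are summable whenever $\mathbb E\|\xi(W)\|^2<\infty$, and in particular whenever $k$ is bounded. In that case $u_f$ exists for all $f\in L^2(\mu)$. The vectors $e_r=\lambda_r^{-1/2}u_{\phi_r}$ are orthonormal, and $\langle e_r,\xi(W)\rangle=\lambda_r^{1/2}\phi_r(W)$ almost surely. Bessel's inequality gives $\sum_r\lambda_r\le\mathbb E\|\xi(W)\|^2$.

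## B Kernel choice for mixtures of distributions

Let $\mathcal P$ be an identifiable family of finite mixtures with components in a metric space $(M,d)$. Thus each $p=\sum_i\pi_ip_i$ determines its mixing law $\sum_i\pi_i\delta_{p_i}$ on $M$. For $1\le\alpha<\infty$, put
$$\mathrm{MW}_\alpha(p,p')=\min\|d(A,A')\|_{L^\alpha},$$
where $(A,A')$ ranges over couplings of the two mixing laws. The couplings form a non-empty compact polytope, so the minimum exists.

A metric is *Hilbertian* if its space embeds isometrically in a Hilbert space. Theorem D.1 of WLZ asserts that $\mathrm{MW}_\alpha$ is a metric, and that it is Hilbertian whenever $d$ is.

**Theorem B.1.**

*(a) $\mathrm{MW}_\alpha$ is a metric.*

*(b) For univariate Gaussian mixtures, with the Hilbertian component metric $d=W_2$, the metric $\mathrm{MW}_\alpha$ is not Hilbertian for any $\alpha$. Nor is $\exp(-\gamma\,\mathrm{MW}_\alpha^2)$ positive semidefinite for any $\gamma>0$.*

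*(c) If $d$ is Hilbertian, there is a Hilbertian metric on $\mathcal P$ that agrees with $d$ on mixtures with one component.*

Part (a) uses the standard gluing argument. Part (b) is an explicit instance of the known fact that Wasserstein distances over the plane are not Hilbertian (Peyré and Cuturi, 2018, Section 8.3). Part (c) adapts the kernel mean embedding; see Hadjeres and Nielsen (2020) for related distances between mixtures.

**Proof.** (a) Symmetry is clear. The distance vanishes exactly when some coupling has $A=A'$ almost surely, that is, when $p=p'$. For the triangle inequality, draw $(A,A')$ optimally for $(p,p')$. Then draw $A''$ given $A'$ according to an optimal coupling for $(p',p'')$. Apply Minkowski's inequality to $d(A,A'')\le d(A,A')+d(A',A'')$.

(b) Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968). On univariate normal laws, $W_2$ is the Euclidean distance between the pairs (mean, standard deviation). Fix $c>0$. For $z\in[-1,1]^2$, let
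$$q_z=\mathcal N\big(cz_1,\,c^2(2+z_2)^2\big),\qquad p_z=\tfrac12(q_z+q_{-z}).$$
Every coupling of two such mixing laws is a convex combination of the two matchings. Hence
$$\mathrm{MW}_\alpha(p_z,p_{z'})=c\min\{|z-z'|,|z+z'|\}.$$
For $z=(1,0),(1,1),(0,1),(-1,1)$, the distance matrix is
$$c\begin{pmatrix}0&1&\sqrt2&1\\1&0&1&2\\\sqrt2&1&0&1\\1&2&1&0\end{pmatrix}.$$
The first and third mixtures are distinct midpoints of the second and fourth. This is impossible in a Hilbert space.

Given $\gamma$, choose $c$ with $e^{-\gamma c^2}=0.9$. The quadratic form of the kernel matrix at $(1,-1,1,-1)$ is
$$4-8(0.9)+2(0.9)^2+2(0.9)^4=-0.2678<0.$$

(c) Let $\iota\colon M\to H$ be an isometric embedding in a Hilbert space. Let $\psi(x)=e^{-\|x-\cdot\|^2/2}$ be the feature map of the Gaussian kernel on $H$. Define a map into the direct sum of $H$ and that kernel's Hilbert space by
$$\Phi(p)=\Big(x_p,\ \sum_i\pi_i\,\psi\big(\iota(p_i)-x_p\big)\Big),\qquad x_p=\sum_i\pi_i\,\iota(p_i).$$
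For finitely many distinct $x_j$, the functions $\psi(x_j)$ are linearly independent. To see this, choose $v$ so that the numbers $\langle x_j,v\rangle$ are distinct. On the line $tv$, after a common factor is removed, the functions are non-zero multiples of the distinct exponentials $e^{t\langle x_j,v\rangle}$.

Thus $\Phi(p)$ determines both $x_p$ and the centred mixing law, so $\Phi$ is injective. The distance $\|\Phi(p)-\Phi(p')\|$ is therefore a Hilbertian metric. It extends $d$ because a single component $q$ is mapped to $(\iota(q),\psi(0))$. ∎

*Remark B.1.* The proof in WLZ splits a double sum over $i,j$ into an inner product of two single sums. This step fails because the factors $\sqrt{\hat w^{(i,j)}_{k,l}}$ depend on both indices.

## C Expected calibration error for countable target spaces

For completeness we record Theorem G.1 of WLZ. The argument is theirs, with the extremal functions written out, and we claim no simplification.

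Let $\mathcal Y=\mathbb N$, and let $\rho$ be the product of the law of $P_X$ and counting measure. Put $\Delta(\pi,y)=\mathbb P(Y=y\mid P_X=\pi)-\pi(\{y\})$.

**Theorem C.1.** *Let $p,q\in[1,\infty]$ be conjugate exponents, and let $\mathcal F$ be the unit ball of $L^p(\rho)$. Then $\mathrm{CE}_{\mathcal F}=\|\Delta\|_{L^q(\rho)}$.*

**Proof.** The two terms of $\Delta$ are the $\rho$-densities of $W$ and $\widetilde W$. They are integrable and bounded by 1, so they belong to every $L^q(\rho)$. Hölder's inequality gives
$$\mathrm{CE}_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\int f\Delta\,d\rho\Big|\le\|\Delta\|_q.$$
Suppose $\|\Delta\|_q>0$. For $q<\infty$, equality holds at $f=\operatorname{sgn}(\Delta)\,(|\Delta|/\|\Delta\|_q)^{q-1}$. For $q=\infty$, take $0<c<\|\Delta\|_\infty$. The set $A=\{|\Delta|>c\}$ has positive finite measure, and $f=\operatorname{sgn}(\Delta)\mathbf 1_A/\rho(A)$ gives an integral of at least $c$. ∎
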